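\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\va}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm E}
\newcommand{\Dir}{\mathcal E}

\begin{document}

\title{Fast Monte Carlo Simulation with Guaranteed Confidence for Arbitrary Decoders with Retries in Symmetric Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper presents a sequential stopping rule that estimates a small error probability $p$ with guaranteed confidence, without waiting for errors to occur at their natural rate. The code and channel are assumed symmetric, and the observation consists of $m$ conditionally independent parts with known distributions. The decoder is an arbitrary black box that accepts any subset of the parts. It is placed in a receiver that makes $O(m^4)$ decoding attempts and is never less reliable than the decoder. If the error probability $p$ of this receiver is at least $2^{-m}$, the precision and confidence that negative-binomial Monte Carlo guarantees with $N/p$ realizations are obtained, up to factors $1-2^{1-m}$, with $m^{O(1)}NC$ decoder calls on average. Here $C$ is the largest ratio of the decoder's error probability with a fraction $t$ of the parts to $p^t$. For a maximum-likelihood decoder, $p$ is the decoder's own error probability. In general, neither the retries nor the factor $C$ can be dispensed with.
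\end{abstract}

\section{Introduction}
\label{sec:intro}

The error probability of a communication system is usually obtained by Monte Carlo (MC) simulation, and the result is useful only if its relative accuracy can be trusted. Negative-binomial MC (NBMC), analyzed by Mendo and Hernando \cite{MH06,MH08}, gives such an assurance. Independent trials with success probability $q$ are repeated until $N\geq3$ successes have been seen. If $\va n$ trials are needed, then by \cite[Proposition 1]{MH08}, for every $q\in(0,1)$,\footnote{Here $\gamma(N,\cdot)$ is the distribution function of the gamma law with shape $N$ and unit scale.}
\begin{equation}
\label{eq:nbmc}
\Pr\left[\frac{q}{\mu_2}\leq\frac{N-1}{\va n}\leq q\mu_1\right]>\bar c=\gamma(N,(N-1)\mu_2)-\gamma\left(N,\frac{N-1}{\mu_1}\right),
\end{equation}
as long as
\begin{equation}
\label{eq:mu}
\mu_2\geq\frac{N+\sqrt N}{N-1},\qquad \mu_1\geq\frac{N-1}{N-\frac12-\sqrt{N-\frac12}}.
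\end{equation}
Applied directly to an error probability $p$, this takes $N/p$ realizations on average. Related rules \cite{DKLR,MH10,Huber} share the factor $1/p$, which puts highly reliable systems out of reach.

Faster methods obtain their guarantees from the structure of the error region. Importance sampling uses its dominating points, faces or local geometry \cite{SB,OMC,ES,WKT}, and recursive contraction uses the cuts of a network \cite{Karger}. For iterative decoders one can sample around the trapping sets that have been found \cite{Richardson}, at the risk of missing others. Subset simulation and multicanonical sampling \cite{AB,IH} can be run on any system, but rigorous analyses of such Markov chain methods impose conditions on the distribution being sampled \cite{GLR,LSW}. The closest work in purpose is \cite{Arief}, which shows that black-box methods can underestimate $p$ without warning, and estimates upper and lower bounds on $p$ for monotone error regions.

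This paper makes no assumption on the shape of the error region. Instead, the receiver is slightly redefined: it also runs the decoder on random portions of the observation, and keeps the most likely answer. For symmetric systems whose observation has $m$ conditionally independent parts, the following is proved:
\begin{itemize}
\item
The error probability $p$ of this receiver does not exceed that of the decoder. If $p\geq2^{-m}$, it can be estimated with essentially the guarantee \eqref{eq:nbmc}, the factor $1/p$ in the cost being replaced by $m^{O(1)}C$. The number $C$, defined in \eqref{eq:C}, compares the decoder's error curve with an exponential one.
\item
For maximum-likelihood (ML) decoding the retries change nothing. The rule then estimates the error probability of the original system, whether or not the channel is Gaussian.
\item
Without retries, a method valid for all decoders cannot improve on the order of the NBMC cost. With them, a cost linear in $C$ is necessary in the worst case.
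\end{itemize}
Keeping the best of several decoding attempts is an old idea \cite{Chase}, and randomized smoothing \cite{CRK} alters a black box in order to certify a different property, its robustness. The contribution here is the proof that retries make the error probability accessible to fast simulation. Section \ref{sec:result} contains the rule and its properties, Section \ref{sec:concl} concludes, and the lemmas are proved in the Appendix.

\section{Result}
\label{sec:result}

Consider a message $x$, uniform on a set of size $M$, and an observation $y=(y_1,\ldots,y_m)$, $m\geq3$. Given $x$, the \emph{parts} $y_i$ are independent, with densities $P_i(y_i|x)$ that can be sampled and evaluated.\footnote{Densities refer to $\sigma$-finite measures on standard Borel spaces, so discrete channels are included. We write $[m]=\{1,\ldots,m\}$ and $y_S=(y_i)_{i\in S}$; the set $S$ is regarded as known from $y_S$. The notation $X\preceq Y$ means $X\leq m^\kappa Y$ for an absolute constant $\kappa$.} For $S\subseteq[m]$, let
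\[
P(x,y_S)=\frac1M\prod_{i\in S}P_i(y_i|x).
\]
A \emph{decoder} $g$ takes any $y_S$ and returns a message or a failure symbol, the latter always if $S=\emptyset$. It may be randomized, independently at each call. Let $p_k$ be the probability that $g(y_S)\neq x$ when $S$ is a uniformly chosen set of size $k$.

The system is assumed \emph{symmetric}. This means that a finite group acts transitively on the messages, and by measure-preserving maps on the alphabets of the parts, in such a way that for each group element $\sigma$ we have $P_i(\sigma y_i|\sigma x)=P_i(y_i|x)$, and $g(\sigma y_S)$ is distributed as $\sigma g(y_S)$ (failure is left fixed). The condition on $g$ is no restriction: using $\sigma^{-1}g(\sigma y_S)$ with a uniform random $\sigma$ enforces it and leaves every $p_k$ unchanged. Two standard cases are the following.
\begin{itemize}
\item
A binary linear code on an output-symmetric memoryless channel. The parts are received symbols, or blocks of them, and parts outside $S$ are treated as erased.
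\item
A finite geometrically uniform signal set in white Gaussian noise. The receiver draws independent vectors $n_1,\ldots,n_m$ of white noise with $m$ times the channel variance, subtracts their average from each, and adds each result to the received vector. This gives $m$ conditionally independent parts, and the decoder is applied to the average of those in $S$. Then $p_k$ is the ordinary error curve at $k/m$ times the operating signal-to-noise ratio.
\end{itemize}
In any system, $m$ can be increased by adding constant parts.

Let $r=16(m+1)^4$. A \emph{list} for $y_S$ is a sequence $\xi=(g_0,\ldots,g_r)$, in which $g_0=g(y_S)$ and the other entries are of the form $g(y_R)$, with sets $R\subseteq S$ drawn independently from
\begin{equation}
\label{eq:alpha}
\alpha_S(R)=\frac{1}{(|S|+1)\binom{|S|}{|R|}}.
\end{equation}
Its probability function is denoted by $\Lambda(\xi|y_S)$. The \emph{retry receiver} forms a list for $y$ and outputs the first of the most likely messages in it, or failure if it contains no message. From now on, $p$ is the error probability of this receiver. Its output has posterior probability at least that of $g_0$, so
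\begin{equation}
\label{eq:noworse}
p_{\mathrm{ML}}\leq p\leq p_m,
\end{equation}
where $p_{\mathrm{ML}}$ corresponds to ML decoding. In particular, $p=p_m$ if $g$ is ML on the full observation. For $p>0$ we define
\begin{equation}
\label{eq:C}
C=\max_{1\leq k\leq m}\frac{p_k}{p^{k/m}},
\end{equation}
which lies between $1$ and $1/p$.

The simulation uses a Markov chain with a parameter $j\in\{0,\ldots,m\}$. A state is $s=(x,y_S,\xi)$, where $\xi$ is a list for $y_S$, and its \emph{level} is $k=|S|$. Let $w_k=2^{jk/m}$. Set $\omega(s)=1$ if $g_0\neq x$, and otherwise
\begin{equation}
\label{eq:omega}
\omega(s)=\min\left\{1,\ \max_{x'\in\xi,\,x'\neq x}\frac{P(x',y_S)}{P(x,y_S)}\right\},
\end{equation}
where $x'$ runs over messages and an empty maximum is $0$. At each step one of three moves is proposed, each with probability $1/3$:
\begin{itemize}
\item[(a)] Add to $S$ a uniformly chosen $i\notin S$, draw $y_i$ from $P_i(\cdot|x)$, and form a new list.
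\item[(b)] Remove from $S$ a uniformly chosen element, and form a new list.
\item[(c)] If $x\in\xi$, replace $x$ by a uniform choice $x'$ among the distinct messages in $\xi$.
\end{itemize}
The proposed state $s'$, of level $k'$, is accepted with probability
\[
\min\left\{1,\frac{w_{k'}\,\omega(s')}{w_k\,\omega(s)}\right\}\ \text{in (a) and (b)},\qquad
\min\left\{1,\frac{P(x',y_S)\,\omega(s')}{P(x,y_S)\,\omega(s)}\right\}\ \text{in (c)}.
\]
A rejected or impossible move leaves the state unchanged. The chain is a form of simulated tempering with regeneration \cite{GT}, with random weights as in \cite{AR}; compare also \cite{SJ}.

A \emph{run} starts at level $0$ with a uniform message, and ends after the first step that leaves the chain at level $0$. An \emph{error state} is a state of level $m$ whose list makes the retry receiver output something other than $x$. Let $\va W$ be the number of steps of the run that end in an error state. A \emph{trial of order $j$} consists in making a run and then declaring success with probability $\min\{\va W,B\}/B$. Here $B=m^{\kappa_0+1}$, where $\kappa_0$ is the absolute constant of Lemma \ref{lem:poincare}.

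The stopping rule has two stages, and uses neither $p$ nor $C$.
\begin{enumerate}
\item For $j=0,1,\ldots,m-1$ in turn, make $32mB$ trials of order $j$, and stop at the first order $\va J$ that gives at least $6m$ successes. If none does, set $\va J=m$.
\item Make new trials of order $\va J$ until $N$ of them succeed. If this takes $\va n$ trials, return
\begin{equation}
\label{eq:est}
\hat{\va p}=\frac{B}{2^{\va J}}\cdot\frac{N-1}{\va n}.
\end{equation}
\end{enumerate}

\begin{proposition}
\label{prop:main}
There is an absolute constant $\kappa$ with the following property. Consider any symmetric system as above, with any decoder, such that $p\geq2^{-m}$. Let $\delta=2^{1-m}$ and $N\geq3$, and let $\mu_1$, $\mu_2$ satisfy \eqref{eq:mu}. Then
\begin{equation}
\label{eq:main}
\Pr\left[\frac{(1-\delta)p}{\mu_2}\leq\hat{\va p}\leq p\mu_1\right]>(1-\delta)\,\bar c,
\end{equation}
and the average numbers of steps and of decoder calls are at most $m^\kappa NC$.
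\end{proposition}

\begin{proof}
Let $\theta_j=2^jp$, and let $q_j$ be the success probability of a trial of order $j$. Lemma \ref{lem:trial} in the Appendix gives
\begin{equation}
\label{eq:amp}
(1-\delta)\min\{1,\theta_j\}\leq Bq_j\leq\theta_j,
\end{equation}
and shows that the average cost of such a trial is $\preceq C\max\{1,\theta_j\}$.

Let $j^*$ be the largest integer with $\theta_{j^*}\leq1$, so that $0\leq j^*\leq m$ and $\theta_{j^*}>1/2$. Since $\delta\leq1/4$, the number of successes in $32mB$ trials of order $j^*$ is binomial with mean at least $12m$. Chernoff's bound yields
\begin{equation}
\label{eq:over}
\Pr[\va J>j^*]\leq e^{-12m/8}\leq4^{-m}.
\end{equation}
For $j\leq j^*$, \eqref{eq:amp} places $B2^{-j}q_j$ in $[(1-\delta)p,\,p]$, and $0<q_j<1$. Applying \eqref{eq:nbmc} to $q_j$, conditionally on $\va J=j$, and using \eqref{eq:over}, we obtain \eqref{eq:main}.

We now bound the cost. The orders up to $j^*$ contribute $\preceq C$ to the first stage. Given $\va J=j\leq j^*$, the second stage costs $\preceq NC/\theta_j$ by Wald's identity. Moreover, $\Pr[\va J=j]\leq6\theta_j$; this is Markov's inequality for $j<j^*$, and is trivial for $j=j^*$. These orders therefore contribute $\preceq NC$ in total. For $j>j^*$, a trial costs $\preceq2^mC$ and $1/q_j\preceq1$. By \eqref{eq:over}, the contribution of such orders to both stages is also $\preceq NC$.
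\end{proof}

By \eqref{eq:noworse}, the condition on $p$ holds for every decoder once $m\geq\log_2(1/p_{\mathrm{ML}})$. When $m$ is of the order of $\log(1/p)$, the cost is $NC$ times a power of $\log(1/p)$.

The next result explains why retries are used and why $C$ appears. A \emph{method} is any adaptive randomized procedure that knows the code and the channel, and learns about the decoder only by calling it on inputs of its choice. It \emph{guarantees confidence $c$} for a quantity $q$ if its estimate lies in $[q/\mu_2,\,q\mu_1]$ with probability at least $c$.

\begin{proposition}
\label{prop:lower}
Let $c>1/2$ and $\mu_1,\mu_2>1$.
\begin{itemize}
\item[(i)] Fix a symmetric code and channel. A method that guarantees confidence $c$ for $p_m$, for all symmetric decoders with $p_m>0$, makes at least $(2c-1)/(\mu_1\mu_2p_m)$ calls on average on each such decoder with $\mu_1\mu_2p_m<1$.
\item[(ii)] Let $1\leq k<m$ and $\mu_1\mu_2<2^m$. There is a symmetric system with $p=2^{-m}$ and $C=2^k$ on which at least $(2c-1)C/(\mu_1\mu_2)$ calls are made on average by any method that guarantees confidence $c$ for $p$ in all symmetric systems with $p\geq2^{-m}$.
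\end{itemize}
\end{proposition}

\begin{proof}
Suppose that a decoder is altered at random, so that the estimated quantity grows by a factor greater than $\mu_1\mu_2$, while the answer to any given call changes with probability at most $\varepsilon$. The two target intervals are disjoint, so coupled executions on the two decoders must differ with probability at least $2c-1$. That probability is at most $\varepsilon$ times the average number of calls on the original decoder. This number is thus at least $(2c-1)/\varepsilon$.

(i) Replace each answer by failure, independently, with probability $\varepsilon=\mu_1\mu_2p_m$. The new error probability is $\varepsilon+(1-\varepsilon)p_m>\mu_1\mu_2p_m$.

(ii) Take two messages and $y_i=(x,d_i)$, where the $d_i$ are independent fair bits. Given $Z\subseteq\{0,1\}^m$, let the decoder fail if $|S|\leq k$ or if $d_S$ agrees on $S$ with a word of $Z$, and return $x$ otherwise. Then $p=|Z|2^{-m}$, and $C=2^k$ when $|Z|=1$. Alter the latter decoder by adding to $Z$ a uniformly chosen set of $\lfloor\mu_1\mu_2\rfloor$ other words. A call is affected with probability at most $\mu_1\mu_22^{m-k-1}/(2^m-1)\leq\mu_1\mu_2/C$.
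\end{proof}

As a first example, consider ML detection of $M\geq2$ geometrically uniform signals in Gaussian noise. With $Q$ the Gaussian tail function, each pairwise error probability $Q(h)$ is at most $p$. Also, $Q(h\sqrt t)\leq Q(h)^t$ for $0<t\leq1$, by H\"older's inequality applied to $Q(h)=\pi^{-1}\int_0^{\pi/2}e^{-h^2/(2\sin^2\varphi)}d\varphi$. The union bound then gives $C\leq M-1$, however small $p$ is.

As a second example, take a symmetric binary-input discrete memoryless channel, block length $m$, and a rate $R_c$ strictly between the critical rate and capacity. Let $E_0$ be Gallager's function and $E(R_c)$ the reliability function, both in bits \cite[chapters 5 and 6]{Gallager}. Over random linear codes with ML decoding, the average of $p_k$ is at most $2^{\rho mR_c-kE_0(\rho)}$ for $0\leq\rho\leq1$. Let $\rho_1$ maximize $E_0(\rho)-\rho R_c$, and define $\rho_0\in(0,\rho_1)$ by $E_0(\rho_0)=E(R_c)$. By Markov's inequality, at least half of the codes meet the bounds for $\rho_0$ and all $k$, and for $\rho_1$ and $k=m$, within a factor $2(m+1)$. Together with the sphere-packing bound, this gives for these codes
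\[
1/p=2^{mE(R_c)+o(m)},\qquad C\leq2^{m\rho_0R_c+o(m)}.
\]
Concavity of $E_0$ implies $\rho_0R_c<E_0(\rho_0)=E(R_c)<1$. Proposition \ref{prop:main} thus applies for large $m$, and its cost is exponentially smaller than that of NBMC.

\section{Conclusions}
\label{sec:concl}

In a symmetric system with $m$ conditionally independent parts, every decoder can be turned into a receiver that is at least as reliable and whose error probability, if not below $2^{-m}$, can be estimated with guaranteed confidence at cost $m^{O(1)}NC$. No convexity, monotonicity or mixing condition is needed, and ML decoders need no modification.

The result concerns the order of growth of the cost. The receiver makes $O(m^4)$ decoding attempts, and the exponent $\kappa$ given by the proof is several tens, so the bounds are not yet numerically useful. Reducing both, and treating asymmetric systems, remain open.

\appendix

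\section{Appendix}

Three lemmas lead to \eqref{eq:amp}. The first provides a way of discarding parts that keeps two sums balanced while making no subset much more likely than under a uniform choice. It is a variant, for paths that may also add elements, of the balanced almost uniform permutations of Morris and Sinclair \cite{MS}. The proof uses logistic random costs, whose connection with entropy appears in \cite{BS}.

\begin{lemma}
\label{lem:path}
Let $h_1,\ldots,h_m\in\mathbb R^3$ have first coordinate $1$. There is a random sequence of at most $2m^3$ distinct sets, going from $[m]$ to $\emptyset$ by adding or removing one element at a time, such that:
\begin{itemize}
\item[(i)] For each member $S$ there are $t\in[0,1]$ and $\lambda\in[0,1]^m$, with $\lambda_i=1$ on $S$ and $\lambda_i>0$ for at most three other indices, satisfying
\begin{equation}
\label{eq:bal}
\sum_i\lambda_ih_i=t\sum_ih_i.
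\end{equation}
\item[(ii)] Any given set $S$ is a member with probability at most $128m^9/\binom m{|S|}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U_1,\ldots,U_m$ be independent with distribution function $G(u)=1/(1+e^{-u})$. Almost surely, no nontrivial linear relation among the $h_i$ with minimal support is also satisfied by the $U_i$, since there are finitely many such relations up to scale. Hence, for every $\beta\in\mathbb R^3$, the vectors $h_i$ with a \emph{tie}, $U_i=\beta\cdot h_i$, are linearly independent.

For $t\in[0,1]$, minimize $\sum_iU_i\lambda_i$ over $\lambda\in[0,1]^m$ subject to \eqref{eq:bal}. The choice $\lambda_i=t$ is feasible. By linear programming duality, there is $\beta$ such that the minimizers are the feasible points with
\begin{equation}
\label{eq:slack}
\lambda_i=1\ \text{ if }U_i<\beta\cdot h_i,\qquad\lambda_i=0\ \text{ if }U_i>\beta\cdot h_i.
\end{equation}
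Conversely, a feasible point that satisfies \eqref{eq:slack} for any $\beta$ is a minimizer. Independence of the tied vectors makes the minimizer $\lambda(t)$ unique. If these vectors do not span $V=\operatorname{span}\{h_1,\ldots,h_m\}$, move $\beta$ in a direction of $V$ orthogonal to them until a new tie first appears; this preserves \eqref{eq:slack}. The tied vectors may thus be assumed to form a basis of $V$.

For each index set $F$ of a basis, let $\beta_F\in V$ solve $\beta_F\cdot h_i=U_i$, $i\in F$, and let $S_F=\{i:U_i<\beta_F\cdot h_i\}$. Let $I_F$ be the set of $t$ for which some feasible $\lambda$ equals $1$ on $S_F$ and $0$ outside $S_F\cup F$. Such a $\lambda$ is necessarily $\lambda(t)$. The sets $I_F$ are closed and cover $[0,1]$. Put $S(t)=\{i:\lambda_i(t)=1\}$, and consider the family of all $S$ with
\begin{equation}
\label{eq:family}
S_F\subseteq S\subseteq S(t)\quad\text{for some $F$ and some }t\in I_F.
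\end{equation}
Its members satisfy (i), and there are at most $2^{\dim V}\binom m{\dim V}\leq2m^3$ of them. Within the family, single-element changes connect $S_F$ to $S(t)$ for $t\in I_F$, and therefore connect $S_F$ to $S_{F'}$ whenever $I_F$ meets $I_{F'}$. As $[0,1]$ is connected, $S(1)=[m]$ is joined to $S(0)=\emptyset$. We take a shortest joining path,\footnote{Choices among finitely many possibilities are made in a fixed order, so all constructions are measurable in their data.} with $U$ conditioned on the event $\mathcal G$ that every $G(U_i)$ lies in $[1/(4m),\,1-1/(4m)]$. Note that $\Pr[\mathcal G]\geq1/2$.

To prove (ii), fix $S$ and $F$. Relation \eqref{eq:family} requires $S_F=S\setminus F$. It also requires a solution $(t,\lambda)$ of \eqref{eq:bal} with $\lambda\in[0,1]^m$ equal to $1$ on $S$ and $0$ outside $S\cup F$; fix one, independently of $U$. Before conditioning on $\mathcal G$, and given $(U_i)_{i\in F}$, the probability that $S_F=S\setminus F$ is
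\begin{equation}
\label{eq:prod}
\prod_{i\notin F}\tau_i^{\lambda_i}(1-\tau_i)^{1-\lambda_i},\qquad\tau_i=G(\beta_F\cdot h_i).
\end{equation}
Since $\tau_i/(1-\tau_i)=e^{\beta_F\cdot h_i}$, \eqref{eq:bal} gives
\[
\prod_{i=1}^m\tau_i^{\lambda_i}(1-\tau_i)^{1-\lambda_i}=\prod_{i=1}^m\tau_i^t(1-\tau_i)^{1-t}\leq e^{-mH(t)},
\]
where $H$ is the binary entropy in nats. On $\mathcal G$, each factor with $i\in F$ in the first product is at least $1/(4m)$, so \eqref{eq:prod} is at most $(4m)^3e^{-mH(t)}$.

With $k=|S|$, the first coordinate of \eqref{eq:bal} shows that $\Delta=t-k/m$ lies in $[0,3/m]$. Using $H(k/m)-H(t)\leq H(\Delta)\leq\Delta\ln(e/\Delta)$, we get $\binom mk\leq e^{mH(k/m)}\leq m^3e^{mH(t)}$. Summing over at most $m^3$ sets $F$ and dividing by $\Pr[\mathcal G]$ proves (ii).
\end{proof}

Now fix $j$, and write $\theta=2^jp$ and $\Theta=\max\{1,\theta\}$. Let $T$ be the transition kernel of the chain, and define
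\[
D(x,y_S,\xi)=\frac{P(x,y_S)\Lambda(\xi|y_S)}{\binom mk},\qquad\pi(s)=w_k\,\omega(s)D(s).
\]
For $s=(x,y_S,\xi)$ and $s'=(x,y_{S\setminus\{i\}},\xi')$, the identity $k\binom mk=(m-k+1)\binom m{k-1}$ shows that $\pi T$ has the same density in both directions, namely
\begin{equation}
\label{eq:vert}
\Gamma(s,s')=\frac{D(s)\,\Lambda(\xi'|y_{S\setminus\{i\}})}{3k}\min\{w_k\omega(s),\,w_{k-1}\omega(s')\}.
\end{equation}
For distinct states related by a move (c), the density is again symmetric, and
\begin{equation}
\label{eq:swap}
\Gamma(s,s')\geq\frac{\min\{\pi(s),\pi(s')\}}{3(r+1)}.
\end{equation}
Thus the chain is reversible with respect to $\pi$. With inner products in $L^2(\pi)$, let
\[
\Dir(f)=\langle f,f-Tf\rangle=\frac12\int(f(s)-f(s'))^2\,\pi(ds)T(s,ds').
\]

Three consequences of the definition of $\omega$ will be used. First,
\begin{equation}
\label{eq:min}
P(x,y_S)\,\omega(s)\geq\min\{P(x,y_S),P(x',y_S)\}\quad\text{if }x'\in\xi,\ x'\neq x.
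\end{equation}
Second, when $x=g_0$ the left-hand side is at most $\sum_{x'\neq g_0}P(x',y_S)$, so that
\begin{equation}
\label{eq:volume}
\pi(\text{level }0)=1,\qquad\pi(\text{level }k)\leq2w_kp_k\leq2C\Theta\quad(k\geq1).
\end{equation}
Third, $\omega=1$ on the set $A$ of error states, and hence $\pi(A)=\theta$.

For given $y$, let
\[
\phi(x,S)=\sum_{R\subseteq S}\alpha_S(R)\Pr[g(y_R)=x],\qquad\eta=\frac1{8(m+1)^3}.
\]
We call $x$ \emph{visible} at $S$ if $\phi(x,S)\geq\eta$. A visible message is missing from a list for $y_S$ with probability at most $e^{-\eta r}=e^{-2(m+1)}$. Let $A_0$ consist of the error states whose message is in the list or is not visible at $[m]$. Then
\begin{equation}
\label{eq:dust}
\pi(A\setminus A_0)\leq2^j4^{-m}.
\end{equation}

The main step is to show that $A_0$ is well connected to level $0$. An error caused by a more likely competitor is followed through smaller observations under both competing messages at once. Eventually one of the two stops being visible. Taking that one as the transmitted message, the decoder is wrong on nearly all smaller observations, and the way to level $0$ is open.

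\begin{lemma}
\label{lem:poincare}
There is an absolute positive integer $\kappa_0$ such that, for every bounded $f\geq0$ that vanishes at level $0$,
\begin{equation}
\label{eq:poincare}
\int_{A_0}f^2\,d\pi\leq m^{\kappa_0}\Theta\,\Dir(f).
\end{equation}
\end{lemma}

\begin{proof}
Fix $A'\subseteq A_0$ with $\pi(A')>0$, and let $\nu$ be the restriction of $\pi$ to $A'$. We route at least half of $\nu$ to level $0$ along paths that place a load $\preceq\Theta\Gamma$ on the transitions.

(i) \emph{Weights.} For a starting state $(u,y,\xi)\in A'$, let $v$ be the output of the receiver if $u\in\xi$, and let $v=u$ otherwise. If $v\neq u$, both messages are in $\xi$ and $P(u,y)\leq P(v,y)$. If $v=u$, this message is not visible at $[m]$. For given $(v,y,\xi)$ there are at most $r$ possible values of $u$.

Let $\nu_1(x,y)$ and $\nu_2(x,y)$ be the densities of $(u,y)$ and $(v,y)$ under $\nu$, and let $\nu_1(x)$, $\nu_2(x)$ be their integrals over $y$. For $b=1,2$,
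\begin{equation}
\label{eq:marg}
\nu_b(x,y)\leq r2^jP(x,y),\qquad\nu_b(x)\leq2\theta/M.
\end{equation}
The first bound follows from the preceding remarks. The second is the only use of symmetry: each message is sent and missed with probability $p/M$, and is wrongly output with probability at most $p/M$. Define
\[
\ell_{b,i}(x,y)=\ln\frac{\nu_b(y_i|x,y_1,\ldots,y_{i-1})}{P_i(y_i|x)},\qquad K_b(x)=\frac{2r\Theta}{M\nu_b(x)}\geq1,
\]
where undefined conditional densities are set equal to $P_i(\cdot|x)$. Write $\ell_b(S)=\sum_{i\in S}\ell_{b,i}$. For a starting state, these quantities are evaluated at $x=u$ if $b=1$ and at $x=v$ if $b=2$, and they are finite $\nu$-almost everywhere. By \eqref{eq:marg},
\begin{equation}
\label{eq:total}
\exp\ell_b([m])\leq2^jK_b.
\end{equation}

(ii) \emph{Paths.} Given the starting state, draw a sequence of sets from Lemma \ref{lem:path} with $h_i=(1,\ell_{1,i},\ell_{2,i})$. Let $S'$ be its first member at which some $z\in\{u,v\}$ is not visible; it exists because nothing is visible at $\emptyset$. The members before $S'$ form the \emph{first section}. If this section is not empty, then $u\neq v$.

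If $S'$ was reached by adding an element, let $S^*$ be its predecessor; otherwise let $S^*=S'$. From \eqref{eq:alpha}, $\alpha_{S\cup\{i\}}(R)\geq\alpha_S(R)/(m+1)$ for $R\subseteq S$. In both cases, therefore,
\begin{equation}
\label{eq:invisible}
\phi(z,S^*)\leq(m+1)\eta.
\end{equation}
Take $b=1$ if $z=u$, and $b=2$ otherwise. Order $S^*$ uniformly at random, and rotate this order cyclically so that every nonempty initial segment $R$ satisfies
\begin{equation}
\label{eq:cycle}
\ell_b(R)\leq\frac{|R|}{|S^*|}\,\ell_b(S^*).
\end{equation}
This is the cycle lemma \cite{Spitzer}: one starts just after a maximum of the centered partial sums. The initial segments, from $S^*$ down to $\emptyset$, form the \emph{second section}. Since there are at most $m$ rotations, a given $R\subseteq S^*$ belongs to it with conditional probability at most
\begin{equation}
\label{eq:rot}
m\Big/\binom{|S^*|}{|R|}\leq m(m+1)\,\alpha_{S^*}(R).
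\end{equation}

Attach to $[m]$ the starting list $\xi$, and to every other $S$ an independent list for $y_S$. Call the outcome \emph{good} if:
\begin{itemize}
\item[(G1)] all $\ell_{1,i}$ and $\ell_{2,i}$ are at least $-\ln(16m)$;
\item[(G2)] every list in the first section contains both $u$ and $v$;
\item[(G3)] every list in the second section, except possibly that of $[m]$, has $g_0\neq z$.
\end{itemize}
Under $\nu/\nu(A')$, each $e^{-\ell_{b,i}}$ has mean at most $1$, so (G1) fails with probability at most $2m/(16m)=1/8$. Condition (G2) fails with probability at most $4m^3e^{-2(m+1)}<1/8$. By \eqref{eq:invisible} and \eqref{eq:rot}, (G3) fails with probability at most $m(m+1)^2\eta<1/8$. Good outcomes thus carry at least half of the mass of $\nu$.

A good outcome defines a path of the chain, from the starting state through the sets of both sections with their attached lists. A step within the first section that adds or removes $i$ is made with the message $x\in\{u,v\}$ for which $P_i(y_i|x)$ is larger. All later steps remove an element, and are made with $z$. A move (c) is inserted whenever the message has to change. This happens only in the first section or at $[m]$, and both messages are then in the list. The path ends at level $0$ and has length $\preceq1$.

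(iii) \emph{Load on states.} Say that an outcome \emph{uses} $(x,S)$ if $x\in\{u,v\}$ and $S$ is $[m]$ or lies in the first section, or if $x=z$ and $S$ lies in the second section. We claim that, over outcomes that satisfy (G1) and use $(x,S)$, the density of $y_S$ and of the list $\xi$ attached to $S$ is
\begin{equation}
\label{eq:load}
\preceq\Theta\,w_kD(x,y_S,\xi),\qquad k=|S|.
\end{equation}
For $S=[m]$ this follows from the first paragraph of (i), so let $S\neq[m]$. Take $b=1$ if $x=u$, and $b=2$ otherwise.

If $S$ belongs to the sequence of Lemma \ref{lem:path}, then \eqref{eq:bal} and (G1) give $\ell_b(S)\leq t\,\ell_b([m])+3\ln(16m)$, with $0\leq t\leq\min\{1,(k+3)/m\}$. From \eqref{eq:total} and $j\leq m$,
\begin{equation}
\label{eq:light}
\exp\ell_b(S)\leq(32m)^3K_b(x)\,w_k.
\end{equation}
In particular this holds at $S^*$, and by \eqref{eq:cycle} it extends to the second section.

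We next use a density version of the chain-rule proof of Shearer's inequality \cite{CGFS}. Where $\nu_b(x,y)>0$,
\[
\nu_b(x,y)\,e^{-\ell_b(S)}=\nu_b(x)\prod_{i\in S}P_i(y_i|x)\prod_{i\notin S}\nu_b(y_i|x,y_1,\ldots,y_{i-1}).
\]
Integrating the right-hand side over the $y_i$, $i\notin S$, in decreasing order of $i$, leaves $M\nu_b(x)P(x,y_S)$. Hence the part of $\nu_b$ on which \eqref{eq:light} holds has marginal density in $(x,y_S)$ at most
\begin{equation}
\label{eq:shearer}
2r(32m)^3\,\Theta\,w_kP(x,y_S).
\end{equation}

Finally, for every starting state, $S$ occurs in one of the sections with probability $\preceq1/\binom mk$. For the first section this is Lemma \ref{lem:path}(ii). For the second, sum \eqref{eq:rot} over the possible sets $S^*$, using Lemma \ref{lem:path}(ii) and
\[
\sum_{S^*\supseteq S}\frac1{\binom m{|S^*|}\binom{|S^*|}k}=\frac{m-k+1}{\binom mk}.
\]
Multiplying this probability by \eqref{eq:shearer} and by $\Lambda(\xi|y_S)$, and adding the cases $b=1,2$, proves \eqref{eq:load}.

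(iv) \emph{Load on transitions.} Consider a step of a good path, in either direction, between $s=(x,y_S,\xi)$ and $s'=(x,y_{S\setminus\{i\}},\xi')$. The list $\xi'$ was drawn independently, and contributes a factor $\Lambda(\xi'|y_{S\setminus\{i\}})$ to the load. If $\omega(s)=\omega(s')=1$, then \eqref{eq:load}, \eqref{eq:vert} and $w_k\leq2w_{k-1}$ show that the load is $\preceq\Theta\Gamma(s,s')$.

In every other case, (G2), (G3) and the fact that $\omega=1$ on $A$ imply that $\{u,v\}=\{x,x'\}$ for some $x'\in\xi$, $x'\neq x$, and that both $(x,S)$ and $(x',S)$ are used. Fix $x'$, and put $P_{\min}=\min\{P(x,y_S),P(x',y_S)\}$. Applying \eqref{eq:load} to each of the two messages, the load due to this $x'$ is
\begin{equation}
\label{eq:pair}
\preceq\Theta\,w_k\,P_{\min}\,\Lambda(\xi|y_S)\,\Lambda(\xi'|y_{S\setminus\{i\}})\Big/\binom mk.
\end{equation}
By \eqref{eq:min}, $P(x,y_S)\omega(s)\geq P_{\min}$. The same bound holds with $\omega(s')$ in place of $\omega(s)$. Indeed, for a step not within the first section, $\omega(s')=1$. For a step within it, $x'\in\xi'$ and $P_i(y_i|x)\geq P_i(y_i|x')$, so that
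\[
P(x,y_S)\,\omega(s')\geq P_i(y_i|x)\min\{P(x,y_{S\setminus\{i\}}),P(x',y_{S\setminus\{i\}})\}\geq P_{\min}.
\]
Thus \eqref{eq:pair} is $\preceq\Theta\Gamma(s,s')$, and there are at most $r+1$ values of $x'$ to add up.

For a move (c) between $x$ and $x'$, the load is bounded by \eqref{eq:pair} without the factor for $\xi'$. This is $\preceq\Theta\Gamma$ by \eqref{eq:swap} and \eqref{eq:min}.

(v) \emph{Conclusion.} Suppose that $f=1$ on $A'$ and $f=0$ at level $0$. Along a good path the increments of $f$ add up to $-1$. By the Cauchy--Schwarz inequality, the sum of their squares is at least the reciprocal of the path length. Integrating over good outcomes and using (iv),
\begin{equation}
\label{eq:capacity}
\pi(A')\preceq\Theta\,\Dir(f).
\end{equation}
For general $f\geq0$ we use Maz'ya's truncation \cite{Mazya}. For each integer $n$, apply \eqref{eq:capacity} to $A'_n=A_0\cap\{2^{n+1}\leq f<2^{n+2}\}$ and $f_n=\min\{(2^{-n}f-1)_+,1\}$. Between any two states, the increments of the functions $2^nf_n$ have a common sign and add up to that of $f$. Consequently $\sum_n4^n\Dir(f_n)\leq\Dir(f)$, and
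\[
\int_{A_0}f^2\,d\pi\leq16\sum_n4^n\pi(A'_n)\preceq\Theta\,\Dir(f).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:trial}
If $p\geq2^{-m}$, the success probability of a trial of order $j$ satisfies \eqref{eq:amp}. The average numbers of steps and of decoder calls in the trial are $\preceq C\Theta$.
\end{lemma}

\begin{proof}
Let $T_+$ be the restriction of $T$ to positive levels. For a state $s$ of positive level, let $\chi(s)$ be the probability of moving to level $0$ in one step, and $\psi=\sum_{n\geq0}T_+^n\chi\leq1$ the probability of ever reaching it. By reversibility and $\pi(\text{level }0)=1$, a run enters the positive levels with density $\chi\pi$. Since $T_+$ is self-adjoint, its average number of visits to a set $X$ of such states is
\begin{equation}
\label{eq:occ}
\sum_{n\geq0}\langle\chi,T_+^n1_X\rangle=\int_X\psi\,d\pi\leq\pi(X).
\end{equation}
By \eqref{eq:volume}, a run takes at most $1+2mC\Theta$ steps on average, and each needs at most $r+1$ calls. Also, $Bq_j\leq\E[\va W]\leq\pi(A)=\theta$.

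It remains to prove the lower bound. The function $1-\psi$, extended by zero to level $0$, has $\Dir(1-\psi)=0$. Lemma \ref{lem:poincare} therefore gives $\psi=1$ almost everywhere on $A_0$. Thus the number $\va W_0\leq\va W$ of visits to $A_0$ has mean $\pi(A_0)$.

Let $T_0$ be the kernel of the first return to $A_0$ before level $0$. It equals $\sum_{n\geq0}1_{A_0}T(1_XT)^n1_{A_0}$, with $X$ the set of states of positive level outside $A_0$, and so it is self-adjoint. Given a bounded $f_0\geq0$ on $A_0$, let $f(s)$ be the mean of $f_0$ at the first state in $A_0$ of the chain started at $s$, counting zero unless that state comes before level $0$. Then $f=f_0$ and $Tf=T_0f_0$ on $A_0$, while $Tf=f$ on $X$. Hence $\Dir(f)=\langle f_0,f_0-T_0f_0\rangle$, and \eqref{eq:poincare} becomes
\[
\langle f_0,T_0f_0\rangle\leq\left(1-\frac1{m^{\kappa_0}\Theta}\right)\langle f_0,f_0\rangle.
\]
As $T_0$ is self-adjoint and preserves positivity, the factor in parentheses bounds its norm.

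The variable $(\va W_0-B)_+$ counts the visits to $A_0$ that are followed by at least $B$ more. By \eqref{eq:occ} and the Markov property,
\[
\E[(\va W_0-B)_+]=\langle1_{A_0},T_0^B1_{A_0}\rangle\leq\pi(A_0)\,e^{-m/\Theta}.
\]
From \eqref{eq:dust} and $p\geq2^{-m}$ we have $\pi(A_0)\geq(1-2^{-m})\theta$, and concavity gives $1-e^{-m/\Theta}\geq(1-e^{-m})/\Theta$. Therefore
\[
Bq_j\geq\E[\min\{\va W_0,B\}]\geq(1-2^{-m})(1-e^{-m})\frac\theta\Theta\geq(1-\delta)\min\{1,\theta\}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{MH06}
L.~Mendo and J.~M. Hernando, ``A simple sequential stopping rule for Monte Carlo simulation,'' \emph{IEEE Trans. Commun.}, vol.~54, no.~2, pp. 231--241, 2006.

\bibitem{MH08}
L.~Mendo and J.~M. Hernando, ``Improved sequential stopping rule for Monte Carlo simulation,'' \emph{IEEE Trans. Commun.}, vol.~56, 2008; arXiv:0809.4047.

\bibitem{DKLR}
P.~Dagum, R.~Karp, M.~Luby, and S.~Ross, ``An optimal algorithm for Monte Carlo estimation,'' \emph{SIAM J. Comput.}, vol.~29, 2000.

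\bibitem{MH10}
L.~Mendo and J.~M. Hernando, ``Estimation of a probability with optimum guaranteed confidence in inverse binomial sampling,'' \emph{Bernoulli}, vol.~16, no.~2, pp. 493--513, 2010.

\bibitem{Huber}
M.~Huber, ``Tight relative estimation in the mean of Bernoulli random variables,'' arXiv:2210.12861, 2022.

\bibitem{SB}
J.~S. Sadowsky and J.~A. Bucklew, ``On large deviations theory and asymptotically efficient Monte Carlo estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.

\bibitem{OMC}
A.~B. Owen, Y.~Maximov, and M.~Chertkov, ``Importance sampling the union of rare events with an application to power systems analysis,'' \emph{Electron. J. Stat.}, vol.~13, 2019.

\bibitem{ES}
V.~Elvira and I.~Santamaria, ``Multiple importance sampling for symbol error rate estimation of maximum-likelihood detectors in MIMO channels,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

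\bibitem{WKT}
Q.~Wang, A.~Katsevich, and S.~Tong, ``Geometry-informed importance sampling for rare events,'' arXiv:2610.27442, 2026.

\bibitem{Karger}
D.~R. Karger, ``A fast and simple unbiased estimator for network (un)reliability,'' in \emph{Proc. IEEE FOCS}, 2016.

\bibitem{Richardson}
T.~Richardson, ``Error floors of LDPC codes,'' in \emph{Proc. 41st Allerton Conf.}, 2003.

\bibitem{AB}
S.-K. Au and J.~L. Beck, ``Estimation of small failure probabilities in high dimensions by subset simulation,'' \emph{Probab. Eng. Mech.}, vol.~16, no.~4, pp. 263--277, 2001.

\bibitem{IH}
Y.~Iba and K.~Hukushima, ``Testing error correcting codes by multicanonical sampling of rare events,'' arXiv:0709.2578, 2007.

\bibitem{GLR}
R.~Ge, H.~Lee, and A.~Risteski, ``Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition,'' arXiv:1812.00793, 2018.

\bibitem{LSW}
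H.~Lee, M.~Santana-Gijzen, and J.~Weare, ``Sampling with collective variables: Relative error analysis for umbrella sampling under general conditions,'' arXiv:2610.18717, 2026.

\bibitem{Arief}
M.~Arief, Y.~Bai, W.~Ding, S.~He, Z.~Huang, H.~Lam, and D.~Zhao, ``Certifiable deep importance sampling for rare-event simulation of black-box systems,'' arXiv:2111.02204, 2021.

\bibitem{Chase}
D.~Chase, ``A class of algorithms for decoding block codes with channel measurement information,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.

\bibitem{CRK}
J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter, ``Certified adversarial robustness via randomized smoothing,'' in \emph{Proc. ICML}, 2019.

\bibitem{GT}
C.~J. Geyer and E.~A. Thompson, ``Annealing Markov chain Monte Carlo with applications to ancestral inference,'' \emph{J. Amer. Statist. Assoc.}, vol.~90, 1995.

\bibitem{AR}
C.~Andrieu and G.~O. Roberts, ``The pseudo-marginal approach for efficient Monte Carlo computations,'' \emph{Ann. Statist.}, vol.~37, 2009.

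\bibitem{SJ}
A.~Sinclair and M.~Jerrum, ``Approximate counting, uniform generation and rapidly mixing Markov chains,'' \emph{Inform. and Comput.}, vol.~82, 1989.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{MS}
B.~Morris and A.~Sinclair, ``Random walks on truncated cubes and sampling 0-1 knapsack solutions,'' \emph{SIAM J. Comput.}, vol.~34, 2004.

\bibitem{BS}
A.~Barvinok and A.~Samorodnitsky, ``Random weighting, asymptotic counting, and inverse isoperimetry,'' \emph{Israel J. Math.}, vol.~158, 2007.

\bibitem{Spitzer}
F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~82, 1956.

\bibitem{CGFS}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol.~43, 1986.

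\bibitem{Mazya}
V.~G. Maz'ya, \emph{Sobolev Spaces}. Springer, 1985.

\end{thebibliography}
\end{document}
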